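# Safety Controller Synthesis without Knowing the Delay: An Iterated-Logarithm Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krasovskii control barrier certificates yield safety controllers for stochastic polynomial time-delayed systems, but these controllers must be told the exact delay. We determine the price of withholding it. Consider a control-affine system with a constant state delay $h$, a compact convex input set, a strict quadratic Krasovskii certificate, and a delayed coupling of bounded gain. We construct one controller that knows a bound $\varepsilon$ on the disturbance and the initial history, but neither $h$ nor any bound on $h$. It keeps the state in the ball of radius $C^{1+\log^* h}\varepsilon$, provided that this ball lies in the state set. Here $\log^*$ is the iterated logarithm, and $C$ depends only on the dimensions, the certificate's margin and the coupling gain. Probabilistic safety guarantees follow. The law is sharp: for a family of planar systems with Gaussian noise, one common certificate and no bound on the polynomial degree, every controller needs radius $2^{\Omega(\log^* H)}$ to handle all delays up to $H$. The dependence on $h$ disappears if the delayed term is additive, and also near the origin of any fixed polynomial system whose linearization has a strict certificate. The upper bound extends to several unknown delays if the input enters separately from them and a bound on the delays or on the horizon is given.

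## 1 Introduction

A state delay is often the least known parameter of a plant. It is set by transport, queueing or scheduling, and it differs between installations. This is harmless when memoryless feedback can dominate the delayed term. When that term must be cancelled, the feedback has to read the correct past sample, and an error of one step can destabilize the loop (Section 6).

Akbarzadeh et al. (2026a) introduced Krasovskii control barrier certificates for discrete-time stochastic polynomial systems with a constant delay $h$. Their drift condition involves only the current and the delayed state, and does not contain $h$. Their controller $u_k=\mathcal Fx_k+\mathcal F_1x_{k-h}$ does contain it. The guarantee is therefore robust to the size of the delay, but not to ignorance of it. This paper asks how much larger the safe set must be when the delay is unknown.

The difficulty is that learning errors compound. A wrong guess enlarges the state, and the enlarged state returns through the delay and makes the next wrong guess more costly. A probing pulse does not remove the problem, because coupling between the current and the delayed state can hide its echo.

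**Related literature on time-delayed systems.** Barrier functionals for delay systems go back to Prajna and Jadbabaie (2005). Stochastic and data-driven designs appear in Pan et al. (2022) and Akbarzadeh et al. (2026a,b). Unknown state delays are commonly handled by memoryless domination, which needs structure such as strict-feedback form (Ge et al., 2003). For unknown input delays, see Miller and Davison (2005), Middleton and Miller (2007), and Bresch-Pietri and Krstic (2009). Limits of feedback under other kinds of uncertainty are studied by Xie and Guo (2000).

The closest general methods are supervisory control (Morse, 1996), unfalsified control (Safonov and Tsao, 1997), and control with mistake bounds (Ho et al., 2021). One can apply them by treating $H$ possible delays as unrelated models. Discarding falsified models then allows up to $H$ mistakes, and halving (Littlestone, 1988) allows $\log_2H$ when the input does not affect what is learned. Since each mistake may multiply the state by a constant, these counts give transient bounds that are exponential or polynomial in $H$. We know of no earlier determination of the true growth rate.

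**Key contributions.** Assume a strict quadratic certificate and a bounded coupling gain (Assumptions 2.2 and 2.3).

1. Not knowing the delay enlarges the safe radius by at most a factor $C^{1+\log^*h}$ (Theorem 4.1). Input constraints are respected, and the input matrix may depend on the delayed state.
2. No bound that depends only on the constants in these assumptions can grow more slowly, up to the value of $C$. This holds even for randomized and probing controllers (Theorem 5.1).
3. The factor is independent of $h$ for additive delayed terms (Theorem 4.3), and locally under a strict certificate for the linearization (Corollary 4.4).
4. The iterated-logarithm bound holds for any fixed number of unknown delays, if the input enters separately and a bound on the delays or the horizon is known (Theorem 4.5).

The mechanism is as follows. The certificate ensures that few large mistakes produce few large samples. Different candidate delays read different samples, so few large samples leave few candidates able to explain a still larger mistake. Each constant-factor increase in amplitude thus replaces the number of mistakes by a power of its logarithm.

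**Organization.** Section 2 states the problem, and Section 3 proves two lemmas on certificate violations. Section 4 constructs the controllers. Section 5 gives the lower bound and discusses limitations. Section 6 works out an example, and Section 7 concludes.

**Notation and Preliminaries.** Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(i+1)=2^{\mathrm{tow}(i)}$. Then $\log^*H$ is the least $i$ with $\mathrm{tow}(i)\ge H$. In particular, $\log^*H\le5$ for $H\le2^{65536}$. The Euclidean norm is $\|\cdot\|$.

We use the centerpoint theorem (Rado, 1946). Every finite weighted family of points in $\mathbb R^N$ has a *centerpoint*: each closed half-space containing it carries at least $1/(N+1)$ of the total weight. By separation:

> **(CP)** A closed convex set that misses the centerpoint carries at most $N/(N+1)$ of the total weight.

## 2 Problem Formulation

### 2.1 Stochastic Polynomial Time-Delayed Systems

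**Definition 2.1 (System).** Following Akbarzadeh et al. (2026a), we consider
$$x_{k+1}=f(x_k,x_{k-h},u_k)+d_k,\qquad f(x,y,u)=\mathcal A(x,y)x+\mathcal A_1(x,y)y+\mathcal G(x,y)u. \tag{2.1}$$
The three matrices are polynomial, and the delay $h\ge1$ is constant. The state set $X\subset\mathbb R^n$ contains the origin, and the input set $U\subset\mathbb R^m$ is nonempty, compact and convex. In probabilistic statements, $d_k=Ew_k$ with independent standard Gaussian vectors $w_k$.

The initial history $x_{-h},\dots,x_0$ lies in a set $X_a$. A run *fails* if it enters the unsafe set $X_b$ or leaves $X$.

### 2.2 Krasovskii Certificates and Delay-Oblivious Controllers

**Assumption 2.2 (Strict certificate).** There are $P\succ0$, $0\preceq P_1\preceq P$ and $\lambda\in(0,1)$ such that, with $|x|=(x^\top Px)^{1/2}$,
$$\min_{u\in U}|f(x,y,u)|^2\le\lambda Q(x,y),\qquad Q(x,y)=x^\top(P-P_1)x+y^\top P_1y, \tag{2.2}$$
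for all $x,y\in X$.

For $\lambda=1$, this is the drift condition for the quadratic certificate $x_k^\top Px_k+\sum_{i=1}^hx_{k-i}^\top P_1x_{k-i}$ of Akbarzadeh et al. (2026a), with drift constant $\eta=\mathsf{Tr}(E^\top PE)$. If their matrix inequality holds strictly on a compact $X^2$, then some $\lambda<1$ works.

**Assumption 2.3 (Coupling gain).** There is $L\ge1$ with $|f(x,y,u)-f(x,0,u)|\le L|y|$ on $X^2\times U$.

Such an $L$ always exists when $X$ is compact.

A controller is *delay-oblivious* if $u_k\in U$ is a function of $x_0,\dots,x_k$ that does not depend on $h$. Our controllers do not see the states before time $0$. They use $\hat x_j=x_j$ for $j\ge0$ and $\hat x_j=0$ for $j<0$. Ties in their construction are broken by any measurable rule.

A run is *$\varepsilon$-admissible up to $T$* if its initial history lies in $X\cap\{|x|\le\varepsilon\}$, and $|d_k|\le\varepsilon$ and $x_k\in X$ for $0\le k<T$. We will bound $|x_k|$ for $k\le T$ on such runs. If the resulting ball lies in $X$, the requirement $x_k\in X$ follows by induction.

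> **Problem 2.4.** Find the smallest radius within which one delay-oblivious controller can keep the state, for all delays in a given range, and quantify the resulting probability of safety.

## 3 Krasovskii Certificates under Rare Violations

This section allows $p$ delays $h_1,\dots,h_p\ge1$. Let $P_0,\dots,P_p\succeq0$ have sum $P$, and put
$$Q(x,y_1,\dots,y_p)=x^\top P_0x+\textstyle\sum_{i=1}^p y_i^\top P_iy_i .$$
Let $(x_j)_{j\le t}$ be any sequence with $|x_j|\le M$ for $j\le k_0$, where $M>0$. For $k_0\le k<t$, define its *excess*
$$e_k=\max\Big\{0,\ |x_{k+1}|-\sqrt{\lambda Q(x_k,x_{k-h_1},\dots,x_{k-h_p})}\Big\}. \tag{3.1}$$
Let $N_x(a)$ count the indices with $|x_j|>a$, and let $N_e(a)$ count those with $e_k>a$. Set
$$\Lambda=1+\ln\frac{\max\{M,\max_ke_k\}}{M},\qquad\theta=\lambda^{1/4},\qquad C_0=(1-\theta)^{-(p+2)/2}.$$

The first lemma rests on viewing time as a lattice with one direction for each lag, as in Giacomelli and Politi (1996).

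**Lemma 3.1 (Influence of an excess).** *Let $a\ge M$.*

*(i) If $e_k\le a$ for all $k<\tau$, where $\tau\le t$, then $|x_\tau|\le C_0a$.*

*(ii) $N_x(C_0a)\le\big(1+2\Lambda/\ln(1/\theta)\big)^{p+1}N_e(a)$.*

**Proof.** For $i\ge0$, let $D(i)$ be the least number of summands from $\{1,h_1+1,\dots,h_p+1\}$ that add up to $i$, with repetition allowed. Then
$$\textstyle\sum_{i\ge0}\theta^{D(i)}\le(1-\theta)^{-(p+1)},\qquad\#\{i:D(i)\le r\}\le(r+1)^{p+1}.$$
The inequality $(s+e)^2\le s^2/\theta^2+e^2/(1-\theta^2)$ gives
$$|x_{k+1}|^2\le\theta^2Q(x_k,x_{k-h_1},\dots,x_{k-h_p})+\frac{e_k^2}{1-\theta}.$$
Fix $\tau>k_0$ and put $\omega_j=\theta^{2D(\tau-j)}$ for $j\le\tau$. Then $\theta^2\omega_{k+1}\le\omega_k$ and $\theta^2\omega_{k+1}\le\omega_{k-h_i}$. Multiply the last inequality by $\omega_{k+1}$ and sum over $k_0\le k<\tau$. Since $\sum_{i=0}^pP_i=P$, the $Q$-terms total at most $\sum_{j<\tau}\omega_j|x_j|^2$. Cancelling the terms with $k_0<j<\tau$ leaves
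$$|x_\tau|^2\le M^2\sum_{j\le k_0}\omega_j+\frac1{1-\theta}\sum_{k=k_0}^{\tau-1}\omega_{k+1}e_k^2 .$$
If $\theta^{D(\tau-1-k)}e_k^2\le a^2$ for every $k<\tau$, the right side is at most $a^2(1-\theta)^{-1}\sum_i\theta^{D(i)}\le C_0^2a^2$. This proves (i).

It also shows that if $|x_\tau|>C_0a$, then some $k<\tau$ has $e_k>a$ and $D(\tau-1-k)\le2\Lambda/\ln(1/\theta)$. Counting these $\tau$ for each $k$ proves (ii). ∎

When the delay is known, the minimizing input in (2.2) has excess at most $\varepsilon$, so it keeps $|x_k|\le C_0\varepsilon$. This is the benchmark. The next lemma is the source of the iterated logarithm.

**Lemma 3.2 (Cascade).** *Let $H,C_1,C_2\ge1$. Put $\ell=2\log^*H$, $K=C_0C_1$, $a_s=K^sM$ and $N_s=\min\{H,N_x(a_s)\}$. Suppose that*
$$e_k\le C_1\max\{M,\max_{j\le k}|x_j|\}\qquad(k_0\le k<t), \tag{3.2}$$
$$N_e(C_1a_s)\le C_2(\ell-s+1)\ln^2(2+N_s)\qquad(0\le s\le\ell). \tag{3.3}$$
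*Then $\max_{j\le t}|x_j|\le C^{1+\log^*H}M$, where $C$ depends only on $p,\lambda,C_1,C_2$.*

**Proof.** The constants $c,c',c''$ below depend only on $p,\lambda,C_1,C_2$. Since $a_{s+1}=C_0C_1a_s$, Lemma 3.1(ii) and (3.3) give
$$N_{s+1}\le A\ln^2(2+N_s),\qquad A=c(\ell+1)\Lambda^{p+1}\ge1 .$$
Put $\xi_s=N_s/A^2$. Using $\ln(2+A^2\xi)\le2\ln A+\ln(2+\xi)$ and $8\ln^2A\le5A$, we obtain
$$\xi_{s+1}\le\psi(\xi_s),\qquad\psi(\xi)=5+2\ln^2(2+\xi).$$
The function $\psi$ is increasing, and $\psi\circ\psi$ grows like $(\ln\ln\xi)^2$. Hence there is an absolute constant $\xi_*\ge1$ with $\psi(\psi(\xi))\le\max\{\xi_*,\log_2\xi\}$ for all $\xi\ge0$. As $\xi_0\le H$ and $\ell=2\log^*H$, it follows that $\xi_\ell\le\xi_*$. Then (3.3) with $s=\ell$ gives
$$r:=N_e(C_1a_\ell)\le C_2\ln^2(2+\xi_*A^2)\le c'\big(1+\ln^2(\ell+1)+\ln^2\Lambda\big).$$

Let $b_k=\max\{C_1a_\ell,e_{k_0},\dots,e_{k-1}\}$. Lemma 3.1(i) and (3.2) give $e_k\le Kb_k$. So the sequence $b_k$ increases at most $r$ times, each time by a factor of at most $K$. Therefore
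$$\Lambda\le1+\ln C_1+(\ell+r)\ln K .$$
Since $\ln^2\Lambda=o(\Lambda)$, the last two displays imply $\Lambda\le c''(\ell+1)$. Finally, Lemma 3.1(i) gives $|x_j|\le C_0Me^{\Lambda-1}$. ∎

## 4 Delay-Oblivious Safety Controllers

### 4.1 Design for General Coupling

When $\mathcal G$ depends on the delayed state, a poor input may reveal nothing about the delay. Algorithm 1 therefore explores, but only among nearly optimal inputs. It combines halving with barycentric spanners (Awerbuch and Kleinberg, 2008) and multiplicative weights (Littlestone and Warmuth, 1994).

**Algorithm 1 (Delay-oblivious safety controller).** Given $\varepsilon>0$, set
$$\nu=(1+L)\varepsilon,\qquad\beta=2(m+1)\nu,\qquad\delta=\frac1{n(m+1)+1}.$$
Time is divided into phases, and phases into rounds. Phase $i=0,1,\dots$ starts with the candidate delays $1,\dots,\mathrm{tow}(2^i)$. Each round starts by giving weight $1$ to every remaining candidate. At time $k$, with remaining candidates $\mathcal H_k$:

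1. For $j\in\mathcal H_k$, form the affine map $f_j(u)=f(x_k,\hat x_{k-j},u)$, viewed as a point of $\mathbb R^{n(m+1)}$. Let $\bar f$ be a centerpoint of these points, counted with *equal* weights.
2. Put $v=\min_U|\bar f|$ and $W=\{u\in U:|\bar f(u)|\le v+2\beta\}$. Choose a simplex of maximal volume in $W$, relative to the affine hull of $W$.
3. Say that $j$ *dissents* at a vertex $u$ if $|f_j(u)-\bar f(u)|>2\nu$. Apply as $u_k$ a vertex at which the dissenting candidates have the largest total weight.
4. Delete every $j$ with $|x_{k+1}-f_j(u_k)|>\nu$. Multiply by $1+1/m$ the weight of each survivor that dissented at some vertex.
5. If no candidate is left, start the next phase. Otherwise, start a new round if at most a fraction $1-\delta$ of the candidates that began the current round is left.

**Theorem 4.1 (Iterated-logarithm bound).** *Under Assumptions 2.2 and 2.3, there is $C=C(n,m,\lambda,L)$ with the following property. For all $h,T\ge1$, every run of (2.1) under Algorithm 1 that is $\varepsilon$-admissible up to $T$ satisfies*
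$$\max_{0\le k\le T}|x_k|\le C^{\,1+\log^*\min\{h,T\}}\,\varepsilon .$$

**Proof.** Consider a phase that starts at time $k_0$ with $H$ candidates. Let $M\ge\nu$ bound $|\hat x_j|$ for $j\le k_0$. Take $t\le T$ such that some candidate $j^*$ survives the steps $k_0,\dots,t-1$. It need not be the true delay. We apply Section 3 to the sequence $\hat x$, with $p=1$ and delay $j^*$.

*Step 1: a candidate $j$ that dissents at no vertex has $\min_U|f_j|\ge v-\beta$.*

Every point of $W$ is an affine combination of the at most $m+1$ vertices. Its coefficients lie in $[-1,1]$, since otherwise exchanging a vertex would increase the volume. Hence $|f_j-\bar f|\le\beta$ on $W$, which proves the claim on $W$.

For $u\in U\setminus W$, let $u^*$ minimize $|\bar f|$ over $U$, and choose $u'$ between $u^*$ and $u$ with $|\bar f(u')|=v+2\beta$. Then $|f_j(u')|\ge v+\beta\ge|f_j(u^*)|$. Convexity of $|f_j|$ gives $|f_j(u)|\ge|f_j(u')|\ge v+\beta$.

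*Step 2: few steps are bad.*

Call step $k$ a *surprise* if $|x_{k+1}-\bar f(u_k)|>\nu$. Call it *bad* if it is a surprise or if $j^*$ dissents at some vertex. At any other step, Step 1 and (2.2) give
$$|x_{k+1}|\le v+2\beta+\nu\le\min_U|f_{j^*}|+3\beta+\nu,\qquad\text{so}\quad e_k\le(6m+7)\nu. \tag{4.1}$$

After a surprise, the survivors lie in the closed convex set of affine maps $g$ with $|x_{k+1}-g(u_k)|\le\nu$. This set misses $\bar f$, so by (CP) the round ends.

Without a surprise, all candidates that dissent at $u_k$ are deleted. They carry at least $1/(m+1)$ of the weight of all dissenters. Since $(1-\frac1{m+1})(1+\frac1m)=1$, the total weight does not increase. In a round that starts with $N$ candidates, the weight of $j^*$ is thus at most $N$ before the last step. The round therefore contains at most $1+\ln N/\ln(1+1/m)$ bad steps.

The round containing time $k$ started with at most $|\mathcal H_k|/(1-\delta)\le2|\mathcal H_k|$ candidates, and each round reduces their number by the factor $1-\delta$. Hence, for some $c=c(n,m)$,
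$$\#\{\text{bad steps among }k,\dots,t-1\}\le c\ln^2(2+|\mathcal H_k|). \tag{4.2}$$

*Step 3: a large excess leaves few candidates.*

Let $a\ge\nu$, and let $N$ be the number of indices $i\le k$ with $|\hat x_i|>a$. Put $C_1=3L+6m+7$. We claim that
$$|\mathcal H_{k+1}|>N/\delta\quad\Longrightarrow\quad e_k\le C_1a. \tag{4.3}$$

Write $f_\circ=f(x_k,0,\cdot)$. Distinct candidates read distinct samples. By Assumption 2.3, all but at most $N$ of the maps $f_j$ therefore lie in the closed convex set
$$\mathcal K=\{g:\max_U|g-f_\circ|\le La\}.$$
Since $|\mathcal H_k|>N/\delta$, (CP) gives $\bar f\in\mathcal K$. By (2.2), $v\le\sqrt{\lambda Q(x_k,0)}+La$. Since $|\mathcal H_{k+1}|>N$, some survivor $j$ has $f_j\in\mathcal K$. Thus
$$|x_{k+1}|\le|f_j(u_k)|+\nu\le|\bar f(u_k)|+2La+\nu\le\sqrt{\lambda Q(x_k,0)}+3La+2\beta+\nu. \tag{4.4}$$
As $Q(x,0)\le Q(x,y)$, this proves (4.3).

*Step 4: the bound for one phase.*

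Taking $a=\max\{M,\max_{i\le k}|\hat x_i|\}$ in (4.3) gives (3.2). Now fix any $a\ge M$. After the first step with $e_k>C_1a$, at most $\min\{H,N_x(a)/\delta\}$ candidates remain, by (4.3). Every later such step is bad, by (4.1). Then (4.2) yields (3.3), with $C_2=C_2(n,m)$. Lemma 3.2 gives
$$\max_{j\le t}|\hat x_j|\le C^{1+\log^*H}M .$$

It remains to treat the step $k$ at which the last candidate is deleted. Let $a\ge\nu$ bound all states up to time $k$. Then $\bar f$ and the true map $f(x_k,x_{k-h},\cdot)$ both lie in $\mathcal K$. So (4.4) holds with the true map in place of $f_j$, and $|x_{k+1}|\le(1+C_1)a$. Altogether, phase $i$ multiplies $M$ by at most $(1+C_1)C^{1+2^i}$.

*Step 5: all phases.*

The candidate $\min\{h,T\}$ is never deleted before time $T$. Indeed, the sample it reads is either the true one, or is $0$ while the true one has norm at most $\varepsilon$. Its prediction error is thus at most $\nu$.

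So no phase occurs beyond the first $i^*$ with $2^{i^*}\ge\log^*\min\{h,T\}$. We start from $M=\nu$, and $\sum_{i\le i^*}(1+2^i)\le8(1+\log^*\min\{h,T\})$. The theorem follows after enlarging $C$. ∎

**Corollary 4.2 (Probabilistic safety).** *Under the same assumptions, fix $H\ge1$ and let $\Gamma=C^{1+\log^*H}$. Suppose that $\{|x|\le R\}\subset X\setminus X_b$ and $X_a\subset\{|x|\le R/\Gamma\}$. Run Algorithm 1 with $\varepsilon=R/\Gamma$. Then, for all $h,T$ with $\min\{h,T\}\le H$,*
$$\mathbb P\{\text{failure by time }T\}\le\min\Big\{\Gamma^2\,\frac{\eta T}{R^2},\ \sqrt2\,T\exp\Big(-\frac{R^2}{4\Gamma^2\eta}\Big)\Big\}.$$

**Proof.** By Theorem 4.1, failure requires $|d_k|>\varepsilon$ for some $k<T$. Markov's inequality and a union bound give the first term. The eigenvalues $\mu_i\ge0$ of $E^\top PE$ sum to $\eta$, so
$$\mathbb E\,e^{|d_k|^2/(4\eta)}=\textstyle\prod_i\big(1-\mu_i/(2\eta)\big)^{-1/2}\le\sqrt2 .$$
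This gives the second term. ∎

The choice $H=T$ covers every delay. The first term is the horizon term $\eta T/\gamma_b$ of the known-delay guarantee of Akbarzadeh et al. (2026a), with $\gamma_b=R^2$, multiplied by $\Gamma^2$.

### 4.2 Design for Additive Coupling

If the delayed state always enters in the same way, a simpler controller makes at most one large mistake. The reason is that shifts commute, as in the periodicity theorem of Fine and Wilf (1965).

**Theorem 4.3 (Delay-independent bound).** *Let Assumptions 2.2 and 2.3 hold, and let $f(x,y,u)=f(x,0,u)+\phi(y)$. For each $\varepsilon>0$ there is a delay-oblivious controller such that, for all $h$ and $T$, every run that is $\varepsilon$-admissible up to $T$ satisfies*
$$\max_{0\le k\le T}|x_k|\le53L(1+L)C_0^2\,\varepsilon,\qquad C_0=(1-\lambda^{1/4})^{-3/2}.$$

**Proof.** Put $\nu=(1+L)\varepsilon$, $s_i=\phi(\hat x_i)$ and $o_k=x_{k+1}-f(x_k,0,u_k)$. Call $j\ge1$ *consistent at time $k$* if $|o_i-s_{i-j}|\le\nu$ for $0\le i<k$. The true delay is always consistent.

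If some $j>k$ is consistent, then all $j>k$ are, and they all have $s_{k-j}=0$. In that case let $\hat h_k$ be any of them. Otherwise let $\hat h_k$ be the largest consistent delay. Apply an input that minimizes $|f(x_k,0,u)+s_{k-\hat h_k}|$ over $U$.

In the analysis we may take $\hat h_k\ge h$. Write $t=k-h$ and $a=\hat h_k-h$. The excess of $\hat x$ for the delay $h$ satisfies
$$e_k\le2|s_t-s_{t-a}|+\nu .$$
Both $h$ and $h+a$ are consistent, and $s_i=0$ for $i<0$. Hence $|s_i-s_{i-a}|\le2\nu$ for all $i<t$.

Suppose that some $h+b$ with $b>0$ is still consistent at time $k+1$. Then $|s_i-s_{i-b}|\le2\nu$ for all $i\le t$, and so
$$|s_t-s_{t-a}|\le|s_t-s_{t-b}|+|s_{t-b}-s_{t-b-a}|+|s_{t-a-b}-s_{t-a}|\le6\nu .$$
Thus a step with $|s_t-s_{t-a}|>6\nu$ eliminates every delay larger than $h$. From then on, $\hat h_k=h$.

Consequently $e_k\le13\nu$ at all steps but one. Before that step, $|x_j|\le13C_0\nu$ by Lemma 3.1(i). At that step, $e_k\le52LC_0\nu+\nu\le53LC_0\nu$. A second use of Lemma 3.1(i) finishes the proof. ∎

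**Corollary 4.4 (Local design for all delays).** *Let the origin be interior to $U$ and to $X\setminus X_b$. Suppose that the linearization $f^{\rm lin}$ of $f$ at the origin satisfies $|f^{\rm lin}(x,y,Fx+F_1y)|^2\le\lambda Q(x,y)$ for all $x,y$, with constant matrices $F,F_1$ and $\lambda\in(0,1)$. Then there are $\varepsilon_0>0$ and a controller, both independent of $h$, $T$ and $E$, such that*
$$\mathbb P\{\text{failure by time }T\}\le\sqrt2\,T\,e^{-\varepsilon_0^2/(4\eta)}$$
*for every delay, whenever $X_a\subset\{|x|\le\varepsilon_0\}$.*

**Proof.** For a suitable $c$ and every $r>0$, the map $f^{\rm lin}$ satisfies the hypotheses of Theorem 4.3 on $\{|x|\le r\}$ with inputs $\|u\|\le cr$. The resulting gain $\Gamma$ does not depend on $r$. On these sets, $|f-f^{\rm lin}|\le c'r^2$ for $r\le1$.

Choose $r$ so small that the two balls lie in $X\setminus X_b$ and $U$, and $c'r^2\le r/(2\Gamma)=:\varepsilon_0$. Use Theorem 4.3 with $\varepsilon=2\varepsilon_0$, treating $f-f^{\rm lin}$ as part of the disturbance. By induction, $|x_k|\le r$ as long as all earlier disturbances have norm at most $\varepsilon_0$. Conclude as in Corollary 4.2. ∎

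### 4.3 Design for Several Unknown Delays

Consider
$$x_{k+1}=f_0(x_k,u_k)+\phi(x_k,x_{k-h_1},\dots,x_{k-h_p})+d_k, \tag{4.5}$$
where $f_0$ and $\phi$ are continuous and $\phi(x,0,\dots,0)=0$. The construction below splits hypotheses when they err, as in Auer and Long (1999), and selects a scale by the rule of Lepski (1990).

**Theorem 4.5 (Several delays).** *Suppose that, on $X^{p+1}$:*

- *$\min_{u\in U}|f_0+\phi|^2\le\lambda Q$, with $Q$ as in Section 3 and $\lambda\in(0,1)$;*
- *replacing any one delayed argument $y_i$ by $0$ changes $\phi$ by at most $L|y_i|$.*

*Given $\varepsilon$ and $H$, there is one controller with the following property. If $\min\{h_i,T\}\le H$ for all $i$, every run of (4.5) that is $\varepsilon$-admissible up to $T$ satisfies $\max_{0\le k\le T}|x_k|\le C^{1+\log^*H}\varepsilon$, where $C=C(n,p,\lambda,L)$.*

**Proof.** Put $\nu=(1+pL)\varepsilon$, $M=\nu$, $k_0=0$ and $C_1=7(pL+1)$. Take $\ell$ and $a_s$ from Lemma 3.2, and let $\tau_s=(pL+1)a_s$. The observation $o_k=x_{k+1}-f_0(x_k,u_k)$ is within $\nu$ of $\phi(x_k,\hat x_{k-h_1},\dots,\hat x_{k-h_p})$.

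For each $s=0,\dots,\ell$, keep a pool of weighted *guesses*. A guess assigns values in $\{1,\dots,H\}$ to some of the $p$ delays. It predicts $o_k$ by evaluating $\phi$ on $\hat x$, with the unassigned delayed arguments set to $0$. Each pool starts with the empty guess, of weight $1$. Pool $s$ outputs a weighted centerpoint $\phi_s\in\mathbb R^n$ of its predictions.

When a guess errs by more than $\tau_s$, remove it. Share half of its weight equally among all extensions that assign one further delay a value $j\le H$ with $|\hat x_{k-j}|>a_s$. There are at most $pN_s$ such extensions.

If a guess that agrees with the true delays is removed, then some unassigned $i$ has $|\hat x_{k-h_i}|>a_s$. This forces $h_i\le k<T$, so $h_i\le H$, and one of the extensions again agrees with the true delays. The total weight of pool $s$ therefore stays at least $(2p\max\{1,N_s\})^{-p}$.

Say that pool $s$ *misses* if $|\phi_s-o_k|>\tau_s$. By (CP), a miss multiplies its total weight by at most $1-1/(2n+2)$. The total weight never increases. Hence pool $s$ misses at most $(2n+2)p\ln(2p\max\{1,N_s\})$ times.

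At each step, let $\hat s$ be the least index with $|\phi_{\hat s}-\phi_{s'}|\le\tau_{\hat s}+\tau_{s'}$ for all $s'\ge\hat s$. Apply an input that minimizes $|f_0(x_k,u)+\phi_{\hat s}|$. The excess of $\hat x$ for the true delays satisfies
$$e_k\le2|\phi_{\hat s}-o_k|+\nu .$$
If none of the pools $s,\dots,\ell$ misses, then $\hat s\le s$ and $|\phi_{\hat s}-o_k|\le3\tau_s$. So $e_k\le C_1a_s$, and summing the miss counts gives (3.3).

By (CP), $\phi_{\hat s}$ lies in the convex hull of the predictions of its pool. Thus $|\phi_{\hat s}|\le pL\max_{j\le k}|\hat x_j|$, which gives (3.2). Lemma 3.2 completes the proof. ∎

## 5 Necessity of the Iterated Logarithm

**Theorem 5.1 (Lower bound).** *Let $\ell\ge1$ be an integer. Put $R=2^\ell$, $X=\{x\in\mathbb R^2:\|x\|\le R\}$, $X_b=\{\|x\|\ge R\}$ and $U=[-2R,2R]$. There are an integer $H$ with $\log^*H\le4\ell+1$, a number $\sigma>0$, and polynomials $\alpha_0,\alpha_1$ with $|\alpha_0|\le\frac12$ and $|\alpha_1|\le2$ on $X^2$, such that the system*
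$$\begin{aligned}c_{k+1}&=\alpha_0(x_k,x_{k-h})\,c_k+\sigma w_{k,1},\\ z_{k+1}&=\alpha_1(x_k,x_{k-h})\,z_{k-h}+u_k+\sigma w_{k,2},\end{aligned}\qquad x_k=(c_k,z_k), \tag{5.1}$$
*has the following properties for $T=2\ell H$.*

*(a) Assumptions 2.2 and 2.3 hold with $P=I$, $P_1=I/2$, $\lambda=\frac12$ and $L=2$.*

*(b) With probability at least $0.99$, $\|d_k\|\le1$ for all $k<T$. On this event, the feedback $u_k=-\alpha_1z_{k-h}$ keeps $\|x_k\|<2$ up to time $T$, from every initial history of norm less than $2$.*

*(c) There is a sequence $x_{-H},\dots,x_0$ of norm less than $2$ from which every delay-oblivious controller fails by time $T$ with probability at least $0.9$, for some $h\le H$. This holds even if the controller is randomized and is told the sequence.*

**Proof.** The feedback in (b) takes values in $U$ and gives $\|f\|\le\|x\|/2$. This proves (a), and also (b) once $\sigma$ is small. We prove (c) in four steps.

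*Step 1: parameters.*

Put $B=\ell+3$ and $r_\ell=\Delta_\ell=1$. For $s=\ell,\dots,1$, define
$$q_s=B\,r_s2^{r_s},\qquad\Delta_{s-1}=2^{q_s}\Delta_s,\qquad r_{s-1}=q_s+\Delta_{s-1}.$$
Let $H=2\Delta_0$. The numbers $Z_s=\max\{r_s,\Delta_s,B\}\ge4$ satisfy $2Z_{s-1}\le2^{2^{2^{Z_s}}}$, and $Z_\ell\le\mathrm{tow}(\ell+1)$. Hence $\log^*H\le4\ell+1$.

Draw $h$ uniformly from $\{\Delta_0,\dots,2\Delta_0-1\}$. Regard the $q_1+\dots+q_\ell$ binary digits of $h-\Delta_0$, most significant first, as independent uniform signs. The first $q_1+\dots+q_s$ digits confine $h$ to an interval $\{h_s,\dots,h_s+\Delta_s-1\}$.

*Step 2: an ideal process.*

Let $z_j=1$ for $j\le0$, and
$$z_{k+1}=\zeta_k+u_k+\sigma w_{k,2},$$
where $\zeta_k=0$ except during $\ell$ stages. Stage $s$ consists of the steps $t_s,\dots,t_s+q_s-1$, with $t_1=0$. At each of them, $\zeta_k=2^sb$, where $b$ is the next unused digit.

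Call such a step a *hit* if $|z_{k+1}|\ge2^s$. The stage *succeeds* if it contains $r_s$ consecutive hits. In that case let $p_s,\dots,p_s+r_s-1$ index the states produced by the first such run, and put
$$t_{s+1}=p_s+h_s+\Delta_s-1 .$$
If a stage does not succeed, no further stage occurs.

Since $q_s\le\Delta_0\le h_s$ and $h_s+\Delta_s\le H$, we have $t_s+q_s<t_{s+1}\le t_s+2H$. So the stages are disjoint and end by time $T$.

The schedule depends on $h$ only through digits already used. Given the noise, the controller's randomness and the earlier digits, $u_k$ is therefore determined and the current digit is uniform. At least one of its two values gives a hit.

A stage consists of $B2^{r_s}$ disjoint blocks of length $r_s$. It thus fails to succeed with conditional probability at most $(1-2^{-r_s})^{B2^{r_s}}\le e^{-B}$. With probability at least $1-\ell e^{-B}\ge0.98$, all stages succeed, and then $|z_k|\ge R$ for some $k\le T$.

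Moreover,
$$|\zeta_k|\le2|z_{k-h}|\qquad\text{at every step.} \tag{5.2}$$
In stage $1$ we have $k<h$, so $z_{k-h}=1$. In stage $s+1$ we have $p_s\le k-h\le p_s+q_{s+1}+\Delta_s-2<p_s+r_s$, so $|z_{k-h}|\ge2^s$.

*Step 3: a time-invariant realization.*

For $-H\le k\le T$, a *record at time $k$* consists of $k$ and the truth values of $|z_i|\ge2^s$ for $1\le i<k$ and $1\le s\le\ell$. Give the finitely many records distinct codes in $(0,1]$. Choose them so that, for $k\ge0$, each code at time $k+1$ is at most a quarter of each code at time $k$.

In the ideal process, let $c_k$ be the code of the current record, plus $\sigma w_{k-1,1}$ if $k\ge1$. This fixes the initial sequence, and it reveals no unused digit. Choose $\sigma$ so small that, with probability at least $0.99$, every $\|\sigma w_k\|$ with $k<T$ is less than half of the smallest code and less than half of every gap between codes.

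On this event, rounding $c_k$ and $c_{k-h}$ recovers the current record and the delay $h$. Hence $(x_k,x_{k-h})$ determines both $\zeta_k$ and the next code. Define Borel functions on $X^2$ by
$$\alpha_0^\circ=\frac{\text{next code}}{c_k},\qquad\alpha_1^\circ=\frac{\zeta_k}{z_{k-h}} .$$
Set them to $0$ wherever these expressions are undefined, or exceed $\frac12$ and $2$ in modulus, respectively. By the choice of codes and by (5.2), the system (5.1) with these coefficients follows the ideal process on the above event, up to its first failure. It therefore fails with probability at least $0.97$.

*Step 4: polynomial coefficients.*

Let $\mu$ be Lebesgue measure on $X$ plus unit masses at the points of the initial sequence. Continuous functions are dense in $L^1(\mu\otimes\mu)$. By truncation and the Weierstrass theorem, there are polynomials $\alpha_0,\alpha_1$ that obey the stated bounds on $X^2$ and are arbitrarily close to $\alpha_0^\circ,\alpha_1^\circ$ in this space.

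Under any controller, each $x_j$ with $j\ge1$ has conditional density at most $(2\pi\sigma^2)^{-1}$. Before failure, the law of $(x_k,x_{k-h})$ is thus dominated by $\kappa\,\mu\otimes\mu$, where $\kappa=\max\{1,(2\pi\sigma^2)^{-2}\}$.

Two Gaussians with covariance $\sigma^2I$ and means $a,a'$ are within $\|a-a'\|/\sigma$ in total variation. Couple the Borel and the polynomial system step by step. They separate at or before the first failure with probability at most
$$\frac{TR\kappa}{\sigma}\Big(\|\alpha_0-\alpha_0^\circ\|_{L^1}+\|\alpha_1-\alpha_1^\circ\|_{L^1}\Big).$$
This can be made at most $0.01$, uniformly in the controller and in $h$. The failure probability of the polynomial system, averaged over $h$, is then at least $0.96$. Some $h\le H$ attains the average. ∎

### 5.1 Discussion

Consider the planar single-input systems with the constants of Theorem 5.1(a), initial histories of norm at most $2$, and noise that stays in the unit ball over the horizon with probability $0.99$. Theorems 4.1 and 5.1 show that, in the worst case over this class, the radius needed to handle all delays up to $H$ is
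$$2^{\Theta(\log^*H)} .$$
Equivalently, the range of unknown delays that a safe radius $R$ can accommodate is a tower of height $\Theta(\log R)$. With a known delay, a constant radius suffices.

The results have the following limits.

- The constant $C$ is large and has not been optimized. The initial set must be smaller than the safe ball by the same gain.
- The certificate must be strict, and the delays must be constant.
- Algorithm 1 is not claimed to be efficient. If the horizon or a bound on the delay is known, one phase with that many candidates suffices.
- The lower bound uses polynomials of unrestricted degree, and noise that is small compared with the initial history. This is consistent with Corollary 4.4, where $\varepsilon_0$ depends on the higher-order terms of $f$. We do not know whether a uniform Lipschitz bound on a non-additive coupling removes the iterated logarithm.

## 6 Case Study

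Take $x_{k+1}=2x_{k-h}+u_k+d_k$, with $X=[-R,R]$ and $U=[-2R,2R]$. The feedback $u_k=-2x_{k-h}$ cancels the delayed term. If it is off by one step, so that $u_k=-2x_{k-h-1}$, the characteristic polynomial is $z^{h+2}-2z+2$. The product of its roots has modulus $2$, so the loop is unstable for every $h$.

The controller of Theorem 4.3 uses $\nu=3\varepsilon$ and applies $u_k=-2\hat x_{k-\hat h_k}$. In the notation of that proof, $|x_{k+1}|\le|s_t-s_{t-a}|+\nu$. This is at most $21\varepsilon$ at every step but one, and at most $84\varepsilon+3\varepsilon$ at that step. So $|x_k|\le87\varepsilon$ for every delay.

Choose $\varepsilon=R/87$. For $X_a\subset[-\varepsilon,\varepsilon]$ and noise of variance $\sigma^2$, the state then leaves $X$ by time $T$ with probability at most $2T\exp(-\varepsilon^2/(2\sigma^2))$, whatever the value of $h$.

## 7 Conclusion

A strict quadratic Krasovskii certificate with bounded coupling gain suffices for safe control when the constant delay is unknown and has no known bound. The safe radius grows by a factor exponential in $\log^*h$, and this rate is optimal among bounds that depend only on the dimensions, the certificate and the coupling gain. For additive coupling the factor is constant. It remains open whether the same is true for all uniformly Lipschitz couplings, and what the price is for delays that change over time.
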